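\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The finite-variance limit laws\\ of exchangeable random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $N\times N$ corners of an infinite real symmetric random array whose law is invariant under simultaneous permutations of rows and columns. No moments of the entries are assumed. Suppose that the array is ergodic and that the shifted and scaled eigenvalue distributions converge to a non-degenerate law of finite variance. We prove that there are only two possibilities. Either the matrices are asymptotically diagonal and the scale is slowly varying, or the scale is $\sqrt N$ times a slowly varying factor and the centred limit solves the quadratic vector equation of a variance profile. Every non-degenerate solution occurs. If subarrays sharing at most one index are independent, only the semicircle occurs. A regularly varying scale of index $H\notin\{0,1/2\}$ forces a non-degenerate limit to have an infinite moment of order $1/\max(H,1-H)$, and this order is sharp.

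The main tool is a limit theorem for random $k\times k$ principal submatrices of a deterministic symmetric $n\times n$ matrix with zero diagonal, $1\ll k\ll n$. It has two Lindeberg conditions, one on the entries and one on the eigenvalues. Under normalisation by the variance it gives a necessary and sufficient condition for the semicircle law.
\end{abstract}

\section{Introduction}

Let $X=(X(i,j))_{i,j\in\IN}$ be an array of real random variables with $X(i,j)=X(j,i)$, and let
\[
X_N=\big(X(i,j)\big)_{1\le i,j\le N}
\]
be its upper left corner. To a real symmetric $N\times N$ matrix $A$ with eigenvalues $\lambda_1(A)\le\dots\le\lambda_N(A)$ we attach the measure
\[
\nu_A=\frac1N\sum_{j=1}^N\delta_{\lambda_j(A)} .
\]
Weak convergence of probability measures is denoted by $\Rightarrow$. It is metrised by
\[
\dist(\mu,\nu)=\sup\Big\{\Big|\int f\,d\mu-\int f\,d\nu\Big| :\ f\in C^1(\IR),\ \|f'\|_{L_\infty}\le1,\ \|f'\|_{L_1}\le 1\Big\}.
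\]

\begin{definition}\label{def:exch}
The array $X$ is (jointly) \emph{exchangeable} if $(X(\pi i,\pi j))_{i,j}$ has the same law as $X$ for every finite permutation $\pi$ of $\IN$.
\end{definition}

Kirsch and Kriecherbauer \cite{KK} asked how far the semicircle law extends when the correlations between entries are neither weak nor sparse. They filled full and band matrices from an exchangeable \emph{sequence} with finite moments and found a semicircle of random radius. Chatterjee \cite{Ch} had treated full matrices filled from a finite exchangeable sequence. In these models the entries may be permuted arbitrarily.

Definition~\ref{def:exch} requires much less. It holds whenever $X(i,j)$ records a relation between the $i$-th and $j$-th members of a random sample. Examples are graphs sampled from a graphon \cite{Zhu}, kernel and distance matrices \cite{KG,Bo}, and matrices with i.i.d.\ heavy-tailed entries \cite{BAG}. The cited papers start from a model and determine its spectrum. We ask the converse question, which L\'evy answered for sums of i.i.d.\ variables: \emph{for which scales $a_N$ and which laws $\mu$ can the eigenvalue distribution of $(X_N-b_N)/a_N$ converge to $\mu$?} We determine all possible $\mu$ of finite variance, without any assumption on the distribution of the entries.

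The answer involves a classical family of laws. A \emph{variance matrix} is a symmetric $n\times n$ matrix $S$ with non-negative entries. We denote its row sums by $D_i$. There are unique probability measures $\rho_1,\dots,\rho_n$ whose Stieltjes transforms $m_i(z)=\int(t-z)^{-1}d\rho_i(t)$ solve the quadratic vector equation
\begin{equation}\label{eq:qve}
-\frac1{m_i(z)}=z+\sum_jS(i,j)\,m_j(z),\qquad \im z>0,
\end{equation}
see \cite{AEK}. The measure $\rho_i$ is symmetric, has variance $D_i$, and is supported in $|t|\le2\max_j\sqrt{D_j}$. We put $\sigma_S=\frac1n\sum_i\rho_i$. Expanding \eqref{eq:qve} at infinity gives
\begin{equation}\label{eq:trees}
\int t^{2l}\,d\sigma_S(t)=\sum_{\mathcal T}\ \frac1n\sum_{i\colon V(\mathcal T)\to\{1,\dots,n\}}\ \prod_{\{x,y\}\in E(\mathcal T)}S(i_x,i_y),
\end{equation}
where $\mathcal T$ runs through the plane rooted trees with $l$ edges. If all $D_i$ equal $1$, then $\sigma_S$ is the standard semicircle law $\sigma$ on $[-2,2]$. The following extension of Wigner's theorem is well known; see \cite[Chapter 1]{Gi} and also \cite{Sh,Zhu}.

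\begin{theorem}\label{thm:classical}
Let $W_N$ be real symmetric $N\times N$ matrices with independent centred entries on and above the diagonal. Suppose that the entries are bounded by constants tending to $0$, and that the matrices $S_N$ of their variances have uniformly bounded row sums. Then $\dist(\IE\nu_{W_N},\sigma_{S_N})\to0$.
\end{theorem}

We now describe the contents of the paper and its main results.

Section~\ref{sec:wigner} extends \eqref{eq:qve} to general index spaces. We call the resulting measures \emph{laws of Wigner type}.

In Section~\ref{sec:sub} we sample a $k\times k$ principal submatrix from a \emph{deterministic} $n\times n$ matrix with zero diagonal, where $1\ll k\ll n$. Theorem~\ref{thm:lindeberg} shows that the conclusion of Theorem~\ref{thm:classical} holds under a variance bound and two Lindeberg conditions, one on the entries and one on the eigenvalues. Under normalisation by the variance, these conditions together with asymptotically equal row norms are necessary and sufficient for the semicircle law (Theorem~\ref{thm:feller}). For \emph{every} symmetric matrix with zero diagonal and mean square entry at most $1$, the submatrix divided by $\sqrt k$ approximately obeys a possibly degenerate law of Wigner type, except at a bounded number of dyadic sizes $k$ (Corollary~\ref{cor:most}).

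Chatterjee and Ledoux \cite{CL} showed that most principal submatrices of a given size have nearly the same eigenvalue distribution, but did not identify it. For $k$ proportional to $n$ it has been identified for conference matrices and related projections \cite{MMP,Ku}. For a matrix in free position it is a rescaled free convolution power \cite{NS}, so in that case a semicircle appears as $k/n\to0$ by the free central limit theorem. Permutation invariance only gives freeness over the diagonal \cite{ACDGM}. Our proof does not use freeness.

Section~\ref{sec:arrays} contains the main result, Theorem~\ref{thm:main}. Suppose that an ergodic exchangeable array has a non-degenerate limit law of finite variance. Unless the matrices are asymptotically diagonal, $a_N/\sqrt N$ is slowly varying and the centred limit is of Wigner type. All non-degenerate laws of Wigner type occur. If subarrays with at most one common index are independent, the limit must be a semicircle. Arrays that are not ergodic are covered by conditioning (Remark~\ref{rem:mixture}).

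Section~\ref{sec:tails} treats the other scales. If $a_N$ is regularly varying with index $H\notin\{0,1/2\}$, then a non-degenerate limit has an infinite moment of order $1/\max(H,1-H)$, and this order is optimal (Theorem~\ref{thm:tails}). We do not classify the limit laws of infinite variance.

The moment estimate on which Section~\ref{sec:sub} rests is proved in the Appendix.

\section{Laws of Wigner type}\label{sec:wigner}

We first collect perturbation estimates. We then define the class of limit laws and prove that it is stable under approximation.

\subsection{Perturbations of small norm or small rank}

For an $N\times N$ matrix put $\|A\|_q=(\frac1N\tr|A|^q)^{1/q}$, $q=1,2$, and let $\|A\|_{op}$ be the operator norm. The entrywise square of $A$ is $A\circ A$. For symmetric matrices the inequalities of Lidskii and Hoffman--Wielandt \cite{Bh} state that
\begin{equation}\label{eq:HW}
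\frac1N\sum_j|\lambda_j(A)-\lambda_j(B)|^q\le\|A-B\|_q^q .
\end{equation}
By interlacing, the distribution functions of $\nu_A$ and $\nu_B$ differ by at most $\rank(A-B)/N$. Therefore
\begin{equation}\label{eq:pert}
\dist(\nu_A,\nu_B)\le\min\Big\{\|A-B\|_1,\ \|A-B\|_2,\ \frac{\rank(A-B)}N\Big\}.
\end{equation}
As in \cite{KK}, we will often split a perturbation into a part of small norm and a part of small rank.

\begin{lemma}\label{lem:pert}
a) Symmetric $n\times n$ matrices satisfy $\dist(\sigma_{A\circ A},\sigma_{B\circ B})\le\|A-B\|_2$. If $A$ and $B$ agree outside $r$ rows and the corresponding columns, this distance is also at most $2r/n$.

b) In Theorem~\ref{thm:classical} it suffices that the averages of the row sums are bounded.
\end{lemma}

\begin{proof}
a) Replace each entry $A(i,j)$ by an $l\times l$ block with all entries equal to $A(i,j)/\sqrt l$, and multiply entrywise by a symmetric matrix of independent signs. By Theorem~\ref{thm:classical} the expected eigenvalue distribution tends to $\sigma_{A\circ A}$ as $l\to\infty$. Do the same for $B$ with the same signs and apply \eqref{eq:pert}.

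b) Set to zero the rows and columns with $D_i>K$. Their proportion is $O(1/K)$. Apply \eqref{eq:pert}, part a) and Theorem~\ref{thm:classical}, and let $K\to\infty$.
\end{proof}

\subsection{General variance profiles}

\begin{definition}\label{def:wigner}
A \emph{profile} is a standard Borel probability space $(T,P)$ together with a non-negative kernel $s(x,dy)$ such that $P(dx)s(x,dy)$ is a finite symmetric measure on $T\times T$. We write $\cS g(x)=\int g(y)s(x,dy)$. A \emph{solution} is a measurable family of probability measures $\rho_x$ on $\IR$ whose Stieltjes transforms satisfy
\begin{equation}\label{eq:qve2}
-\frac1{m_x(z)}=z+\int m_y(z)\,s(x,dy),\qquad\im z>0,
\end{equation}
for $P$-almost all $x$. A law is \emph{of Wigner type} if it equals $\int\rho_x\,P(dx)$ for some profile and solution.
\end{definition}

\begin{lemma}\label{lem:unique}
Two solutions for the same profile agree $P$-almost everywhere.
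\end{lemma}

\begin{proof}
Fix $z$ and put $\eta=\im z$. Let $m,m'$ be the two Stieltjes transforms at $z$, viewed as bounded functions on $T$. Set $u=|m-m'|$ and $h=(\im m\,\im m')^{1/2}>0$. Subtracting the two equations gives $u/|mm'|\le\cS u$. Their imaginary parts read $\im m/|m|^2=\eta+\cS\im m$, and likewise for $m'$. By the Cauchy--Schwarz inequality, $\eta+\cS h\le h/|mm'|$. Hence
\[
\int\frac{u^2(\eta+\cS h)}h\,dP\le\int u\,\cS u\,dP\le\int\frac{u^2\,\cS h}{h}\,dP .
\]
The last step uses symmetry and $2u(x)u(y)\le u(x)^2\frac{h(y)}{h(x)}+u(y)^2\frac{h(x)}{h(y)}$. The middle integral is finite. So is the left one, and therefore also the right one. Subtraction gives $u=0$ almost everywhere. Now let $z$ run through a countable dense set.
\end{proof}

\begin{remark}\label{rem:kurtosis}
The reflection of a solution is a solution, so laws of Wigner type are symmetric. Put $D=\cS1$. Expanding \eqref{eq:qve2} at infinity shows that $\rho_x$ has second moment $D(x)$ and fourth moment $D(x)^2+\cS D(x)\in[0,\infty]$. Thus a law $\mu$ of Wigner type has finite variance and
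\[
\int t^4\,d\mu=2\int D^2\,dP\ \ge\ 2\Big(\int t^2\,d\mu\Big)^2 .
\]
Equality means that $D$ is constant, and then $\mu$ is a scaled semicircle. The kernels $s(x,dy)=D(x)\delta_x(dy)$ give the mixtures of semicircles that appear in \cite{KK} as limits in expectation.
\end{remark}

\begin{lemma}\label{lem:stable}
Let $S$ run through a sequence of variance matrices, of sizes $n$, with
\begin{equation}\label{eq:UI}
\lim_{K\to\infty}\limsup\frac1n\sum_i(D_i-K)_+=0 .
\end{equation}

a) Every weak limit point of the measures $\sigma_S$ is of Wigner type.

b) For each $S$ let $\rho'_1,\dots,\rho'_n$ be probability measures with Stieltjes transforms $m'_i$. Suppose that $\frac1n\sum_i\rho_i'\Rightarrow\mu$ and that
\[
\frac1n\sum_i\Big|1+zm_i'(z)+m_i'(z)\sum_jS(i,j)m_j'(z)\Big|\to0
\]
for all $z$ in a countable dense subset of the upper half-plane. Then $\sigma_S\Rightarrow\mu$.

In particular, $\frac1n\sum_i|D_i-1|\to0$ implies $\sigma_S\Rightarrow\sigma$.
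\end{lemma}

\begin{proof}
Let $T$ be the Polish space of pairs of probability measures on $\IR$. Put $x_i=(\rho_i,\rho_i')$, where $\rho_i$ solves \eqref{eq:qve}; for a) take $\rho_i'=\rho_i$. Define
\[
P_n=\frac1n\sum_i\delta_{x_i},\qquad Q_n=\frac1n\sum_{i,j}S(i,j)\,\delta_{(x_i,x_j)} .
\]
The measures $\sigma_S$ have bounded variance. So the averages of both coordinates are tight, which implies that $(P_n)$ is tight. Moreover
\[
Q_n(E\times T)\le KP_n(E)+\frac1n\sum_i(D_i-K)_+
\]
for all Borel sets $E$. By \eqref{eq:UI} the symmetric measures $Q_n$ are tight and have bounded mass. For any limit point $(P,Q)$ the same inequality shows that the marginal of $Q$ is absolutely continuous with respect to $P$. Hence $Q=P(dx)s(x,dy)$ for a profile $(T,P,s)$.

Let $m_x(z)$ be the Stieltjes transform of either coordinate of $x$. It is bounded and continuous in $x$. For bounded continuous $g$ we may therefore pass to the limit and obtain
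\[
\int g(x)\big(1+zm_x(z)\big)\,dP+\int g(x)\,m_x(z)\,m_y(z)\,dQ=0
\]
for a dense set of $z$. Thus both coordinates are solutions. This proves a). By Lemma~\ref{lem:unique} the coordinates agree, so in b) every limit point of $\sigma_S$ equals $\mu$. For the last assertion take $\rho_i'=\sigma$.
\end{proof}

\section{Random principal submatrices}\label{sec:sub}

In this section the only randomness is the choice of an index set. We show that sampling can take the place of the independence assumed in Theorem~\ref{thm:classical}.

\begin{convention}\label{conv}
The matrix $A$ runs through a sequence of deterministic real symmetric $n\times n$ matrices with zero diagonal. The integers $k$ satisfy $k\to\infty$ and $p:=k/n\to0$. The set $I$ is uniformly distributed among the $k$-element subsets of $\{1,\dots,n\}$, and $A_I=(A(i,j))_{i,j\in I}$. We put
\[
D_i=p\sum_jA(i,j)^2,\qquad v=\frac1n\sum_iD_i=p\|A\|_2^2 .
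\]
\end{convention}

Two given distinct indices lie in $I$ with probability $p_2=\frac{k(k-1)}{n(n-1)}$. We have $p_2\le p^2$ and $p_2/p^2\to1$, and
\begin{equation}\label{eq:second}
\IE\|A_I\|_2^2=\frac{p_2}{p^2}\,v .
\end{equation}
By \cite[Theorem 1]{CL}, the expected uniform distance between the distribution functions of $\nu_{A_I}$ and $\IE\nu_{A_I}$ is $O(k^{-1/2}\log k)$, uniformly in $A$ and $n$. It is therefore enough to study $\IE\nu_{A_I}$.

It is convenient to use also the set $I'$ that contains each index independently with probability $p$. Define the probability measure
\[
\bar\nu_A=\frac1k\,\IE\sum_j\delta_{\lambda_j(A_{I'})} .
\]
We may couple $I$ and $I'$ so that one contains the other. Interlacing then gives
\begin{equation}\label{eq:bernoulli}
\dist(\bar\nu_A,\IE\nu_{A_I})\le \frac1k\,\IE\big||I'|-k\big|\le k^{-1/2}.
\end{equation}
The next lemma is proved in the Appendix.

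\begin{lemma}\label{lem:moment}
Let $B$ be real symmetric with zero diagonal. Let $K\ge1$ and $0<\eps\le K$, and suppose that
\[
\max_i\,p\sum_jB(i,j)^2\le K^2,\qquad\max_{i,j}|B(i,j)|\le\eps,\qquad p\|B\|_{op}\le\eps .
\]
Then for every $m\in\IN$, with a constant $C_m$ depending only on $m$,
\[
\Big|\int t^m\,d\bar\nu_B-\int t^m\,d\sigma_{pB\circ B}\Big|\le C_mK^m(\eps+p).
\]
\end{lemma}

\subsection{Two Lindeberg conditions}

We record the entries and the eigenvalues of $A$ in one measure,
\[
\Lambda=\frac pn\sum_{i\ne j}\delta_{A(i,j)}+\frac1k\sum_{l=1}^n\delta_{p\lambda_l(A)} .
\]
Each of the two summands has second moment $v$. The two Lindeberg conditions together read
\begin{equation}\label{eq:L}
\int_{|t|>\eps}t^2\,d\Lambda(t)\to0\qquad\text{for every }\eps>0 .
\end{equation}

\begin{theorem}\label{thm:lindeberg}
Assume Convention~\ref{conv} and let $v$ be bounded.

a) If \eqref{eq:L} holds, then $\IE\dist(\nu_{A_I},\sigma_{pA\circ A})\to0$.

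b) If only $\Lambda(\{\eps\le|t|\le1/\eps\})\to0$ for every $\eps>0$, then there are deterministic variance matrices $S$ with $\IE\dist(\nu_{A_I},\sigma_S)\to0$.
\end{theorem}

\begin{proof}
We begin with b). The second moment of $\Lambda$ is bounded, so $\int_{|t|>\eps}|t|\,d\Lambda\to0$ for every fixed $\eps$. We may therefore let $\eps\to0$ along the sequence so slowly that eventually $\int_{|t|>\eps}|t|\,d\Lambda\le\eps^2$.

Let $G$ consist of the entries of $A$ of modulus greater than $\eps$. Let $F$ be the spectral part of $A$ that belongs to the eigenvalues with $p|\lambda|>\eps$. Our choice of $\eps$ means that
\begin{equation}\label{eq:FG}
\frac pn\sum_{i,j}|G(i,j)|+\|F\|_1\le\eps^2 .
\end{equation}
Put
\[
C=A-G-F+\diag F,\qquad S=pC\circ C .
\]
The matrix $C$ has zero diagonal, and $p\|C\|_2^2\le4v$. The trace norm of a matrix is at most the sum of the moduli of its entries, so $\IE\|G_I\|_1\le\frac pn\sum|G(i,j)|$. Splitting $F$ into its positive and negative parts shows that $\IE\|F_I\|_1$ and $\IE\|(\diag F)_I\|_1$ are both at most $\|F\|_1$. Hence
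\begin{equation}\label{eq:AC}
\IE\|A_I-C_I\|_1\le2\eps^2 .
\end{equation}

We must check that the two truncations do not spoil each other. Fix $K\ge1$ and let $J$ be the set of indices $i$ with
\[
|F|(i,i)\le\eps,\qquad p\sum_j|G(i,j)|\le\eps,\qquad p\sum_jC(i,j)^2\le K^2,
\]
where $|F|=(F^2)^{1/2}$. By \eqref{eq:FG} and Markov's inequality, $|J^c|/n\le\eps+4v/K^2$. Let $B$ equal $C$ on $J\times J$ and $0$ elsewhere.

For $i,j\in J$ we have $|F(i,j)|^2\le|F|(i,i)\,|F|(j,j)\le\eps^2$. The entries of $A-G$ are bounded by $\eps$, so those of $B$ are bounded by $2\eps$. The row sum bound gives $p\|G_J\|_{op}\le\eps$. Since $p\|A-F\|_{op}\le\eps$, it follows that $p\|B\|_{op}\le3\eps$.

The measures $\sigma_{pB\circ B}$ are supported in $[-2K,2K]$. Lemma~\ref{lem:moment} and the method of moments, applied along subsequences, give $\dist(\bar\nu_B,\sigma_{pB\circ B})\to0$. We return from $B$ to $C$ by the rank bounds in \eqref{eq:pert} and Lemma~\ref{lem:pert}\,a). With \eqref{eq:bernoulli} and \eqref{eq:AC} this yields
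\[
\limsup\dist(\IE\nu_{A_I},\sigma_S)\le\frac{16\sup v}{K^2}.
\]
As $S$ does not depend on $K$, part b) follows.

In case a) we can choose $\eps\to0$ so that in addition $\int_{|t|>\eps}t^2d\Lambda=p\|G\|_2^2+p\|F\|_2^2\to0$. Then $p\|A-C\|_2^2\to0$, and Lemma~\ref{lem:pert}\,a) allows us to replace $S$ by $pA\circ A$.
\end{proof}

\subsection{A necessary and sufficient condition for the semicircle}

\begin{theorem}\label{thm:feller}
Assume Convention~\ref{conv} and $v\to1$. Then $\nu_{A_I}\Rightarrow\sigma$ in probability if and only if \eqref{eq:L} holds and $\frac1n\sum_i|D_i-1|\to0$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:lindeberg}\,a) and Lemma~\ref{lem:stable}.

Suppose that $\nu_{A_I}\Rightarrow\sigma$ in probability. By \eqref{eq:second} the second moments of $\IE\nu_{A_I}$ converge to that of $\sigma$. Hence $\IE\int(|t|-2)_+^2\,d\nu_{A_I}\to0$. Move the eigenvalues of $A_I$ that lie outside $[-2,2]$ to the nearest endpoint, delete the diagonal of the resulting matrix, and call the outcome $W$. Then $\IE\|A_I-W\|_2^2\to0$ and $\|W\|_{op}\le4$. The rows of $W$ have Euclidean norm at most $2$.

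Extend $W$ by zeros to an $n\times n$ matrix $\widetilde W$, and put $B=\IE\widetilde W/p_2$. For $i\neq j$ this says $B(i,j)=\IE(W(i,j)\mid i,j\in I)$, so $|B(i,j)|\le2$. Jensen's inequality gives
\[
p\sum_jB(i,j)^2\le\frac{4p^2}{p_2},\qquad p\|A-B\|_2^2\le\frac{p^2}{p_2}\,\IE\|A_I-W\|_2^2\to0 .
\]
For a unit vector $x$ we have $\IE|\langle x,\widetilde Wx\rangle|\le4\,\IE\sum_{i\in I}x_i^2=4p$. Therefore $p\|B\|_{op}\le4p^2/p_2$.

By Lemma~\ref{lem:moment} with $K=\eps=5$, each moment of $\bar\nu_B$ stays bounded. By \eqref{eq:pert}, \eqref{eq:second} and \eqref{eq:bernoulli} we have $\bar\nu_B\Rightarrow\sigma$. So the fourth moment of $\bar\nu_B$ tends to $2$. Let $D_i'=p\sum_jB(i,j)^2$. Sorting the closed walks of length four by their coincidences gives the exact formula
\[
\int t^4\,d\bar\nu_B=\frac{2(1-p)}n\sum_i(D_i')^2+(1-p)^2\,\frac pn\sum_{i,j}B(i,j)^4+\frac1k\sum_l\big(p\lambda_l(B)\big)^4 .
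\]
Since $\frac1n\sum_iD_i'\to1$, the first term is at least $2-o(1)$. Hence the other two terms tend to zero, and $\frac1n\sum_i(D_i'-1)^2\to0$. Thus $B$ satisfies both conditions of the theorem.

They carry over to $A$ because $p\|A-B\|_2^2\to0$. For the row sums use $\frac1n\sum_i(\sqrt{D_i}-\sqrt{D_i'})^2\le p\|A-B\|_2^2$. For \eqref{eq:L} use \eqref{eq:HW}, the inequality $t^21_{|t|>2\eps}\le4(|t|-\eps)_+^2$, and the fact that $(|t|-\eps)_+$ is $1$-Lipschitz.
\end{proof}

\begin{remark}
Let $M$ be any symmetric matrix with zero diagonal and off-diagonal entries $\pm1$. Theorem~\ref{thm:feller} says that $M_I/\sqrt k$ obeys the standard semicircle law exactly when
\[
\sum_{|\lambda_l(M)|>\eps n/\sqrt k}\lambda_l(M)^2=o(n^2)\qquad\text{for every }\eps>0 .
\]
If $\|M\|_{op}=O(\sqrt n)$, this holds in the whole range $1\ll k\ll n$.
\end{remark}

\subsection{Arbitrary matrices at most sizes}

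\begin{corollary}\label{cor:most}
For every $\eps>0$ there is a number $C(\eps)$ with the following property. Let $M$ be a real symmetric $n\times n$ matrix with zero diagonal and $\sum_{i,j}M(i,j)^2\le n^2$. For all but at most $C(\eps)$ of the sizes $k\in\{1,2,4,\dots\}$, $k\le n$, there is a variance matrix $S$ such that
\[
\IE\dist\big(\nu_{M_I/\sqrt k},\sigma_S\big)\le\eps .
\]
The matrix $S$ may depend on $k$ and may vanish.
\end{corollary}

\begin{proof}
Let $\Lambda$ belong to $A=M/\sqrt k$, for which $v\le1$. With $\omega(t)=\min(|t|,1/|t|)$ put
\[
e(k):=\int t^2\omega(t)\,d\Lambda=\sum_{i,j}\frac{M(i,j)^2}{n^2}\,\omega\Big(\frac{M(i,j)}{\sqrt k}\Big)+\sum_l\frac{\lambda_l(M)^2}{n^2}\,\omega\Big(\frac{\sqrt k\,\lambda_l(M)}n\Big).
\]
Since $\sum_{j\in\mathbb Z}\omega(2^{j/2}t)\le7$, the sum of $e(k)$ over dyadic $k$ is at most $14$. There is $\delta=\delta(\eps)\in(0,1)$ such that the conclusion holds whenever $e(k)\le\delta$ and $1/\delta\le k\le\delta n$. Otherwise a sequence of counterexamples would contradict Theorem~\ref{thm:lindeberg}\,b). At most $14/\delta+2\log_2(1/\delta)+2$ dyadic sizes violate these conditions.
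\end{proof}

\section{Exchangeable arrays and limit laws of finite variance}\label{sec:arrays}

After recalling the structure of exchangeable arrays we state and prove the classification. The link with Section~\ref{sec:sub} is that $X_k$ has the law of a random principal submatrix of $X_n$, for every $n\ge k$.

\subsection{Exchangeable arrays}

The role of de Finetti's theorem is played by the theorem of Aldous and Hoover \cite{Al,Ho}; see \cite[Chapter 7]{Ka}. It states that every exchangeable symmetric array has the law of
\[
X(i,j)=f(U_0,U_i,U_j,U_{\{i,j\}})\quad(i\ne j),\qquad X(i,i)=g(U_0,U_i).
\]
Here all $U$'s are independent and uniform on $[0,1]$, the functions $f$ and $g$ are measurable, and $f$ is symmetric in its two middle arguments. The array is \emph{ergodic} if $U_0$ can be omitted.

For an ergodic array the vectors $(U_i,(U_{\{i,j\}})_{j<i})$, $i\le N$, are independent. Changing one of them changes $X_N$ by rank at most $2$. McDiarmid's inequality gives, for every half-line $L$,
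\[
\IP\big(|\nu_{X_N}(L)-\IE\nu_{X_N}(L)|>\delta\big)\le2e^{-N\delta^2/2}.
\]
Apply this to open and closed half-lines at finitely many quantiles of $\IE\nu_{X_N}$. By the Borel--Cantelli lemma,
\begin{equation}\label{eq:conc}
\sup_L|\nu_{X_N}(L)-\IE\nu_{X_N}(L)|\to0\qquad\text{almost surely.}
\end{equation}
So almost sure convergence and convergence of the expected measures are equivalent, for every normalisation.

For an $N\times N$ matrix $W$ with singular values $s_j$ put
\begin{equation}\label{eq:Psi}
\Psi(W)=\frac1N\sum_j\min(1,s_j^2)=\min_R\Big\{\frac{\rank R}N+\|W-R\|_2^2\Big\}.
\end{equation}
The minimum is attained by the part of $W$ with singular values above $1$. Hence \eqref{eq:pert} gives $\dist(\nu_A,\nu_B)\le2\Psi(A-B)^{1/2}$.

\begin{definition}\label{def:limit}
Let $X$ be an ergodic exchangeable array.
\begin{itemize}
\item[a)] We say that $X$ has the \emph{limit law} $\mu$ with \emph{scale} $a_N>0$ if $\mu$ is not a point mass and, for some real numbers $b_N$, the matrices $Y_N=(X_N-b_N)/a_N$ satisfy $\nu_{Y_N}\Rightarrow\mu$ almost surely. Scalars stand for multiples of the identity.
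\item[b)] The matrices $Y_N$ are \emph{asymptotically diagonal} if
\[
\Delta_N:=\IE\inf_{V\text{ diagonal}}\Psi(Y_N-V)\to0 .
\]
\item[c)] The array is \emph{homogeneous} if the principal subarrays $X_I$ and $X_J$ are independent whenever $|I\cap J|\le1$.
\end{itemize}
\end{definition}

Arrays with i.i.d.\ entries above a constant diagonal are homogeneous. So are invariant kernels evaluated at independent uniform points of a compact homogeneous space.

The sequence $a_N$ is \emph{regularly varying with index $H$} if $a_{\lfloor\lambda N\rfloor}/a_N\to\lambda^H$ for all $\lambda\ge1$. It is \emph{slowly varying} if this holds with $H=0$.

\subsection{The classification}

\begin{theorem}\label{thm:main}
Let $X$ be an ergodic exchangeable array that has a limit law $\mu$ of finite variance with scale $a_N$.

I. Exactly one of the following holds.
\begin{enumerate}
\item The scale is slowly varying and the $Y_N$ are asymptotically diagonal.
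\item The scale is regularly varying with index $1/2$ and $\mu$ is a translate of a law of Wigner type.
\end{enumerate}

II. If $X$ is homogeneous, then case 2 holds and $\mu$ is a shifted and scaled semicircle law.

III. Conversely, every law of Wigner type other than $\delta_0$ is the limit law of some ergodic exchangeable array in case 2.
\end{theorem}

Every non-degenerate law of finite variance occurs in case 1, as diagonal arrays with i.i.d.\ entries show. By Remark~\ref{rem:kurtosis}, the Marchenko--Pastur, Kesten--McKay, arcsine and uniform laws occur only in case 1.

\begin{remark}\label{rem:mixture}
Let $X$ be exchangeable but not ergodic. Conditionally on $U_0$ it is ergodic, and \eqref{eq:conc} holds with conditional expectations. So almost every realisation has the following property. If any sequences $a_N,b_N$, possibly depending on the realisation, produce a non-degenerate limit $\mu$, then $\mu$ is a limit law of the ergodic component with scale $a_N$. The conclusions about $a_N$ and $\mu$ in Part I and in Theorem~\ref{thm:tails}\,a) thus apply to all exchangeable arrays and to random normalisations.
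\end{remark}

We prepare the proof of Parts I and II. After an affine change of the normalisation, $\mu$ has mean $0$ and variance $1$. The entries of $Y_N$ need not be integrable, so we truncate the spectrum. Let $Z_N$ arise from $Y_N$ by replacing the eigenvalues outside $[-T_N,T_N]$ by $0$. If $T_N\to\infty$ slowly enough, then $\nu_{Z_N}\Rightarrow\mu$ almost surely and
\[
\IE\rank(Y_N-Z_N)=o(N),\qquad\IE\|Z_N\|_2^2\to1 .
\]
In particular $t^2$ is uniformly integrable for the measures $\IE\nu_{Z_N}$, and $\|Z_N\|_2\to1$ in probability. The truncation commutes with permutations of the indices. With
\[
q_N=(N-1)\,\IE Z_N(1,2)^2
\]
we therefore have $\IE Z_N(1,1)\to0$ and $\IE Z_N(1,1)^2=1-q_N+o(1)$.

Call a sequence of random symmetric matrices $W_N$ \emph{tame} if for each $\delta>0$ there are a constant $K$ and a splitting into symmetric matrices
\begin{equation}\label{eq:tame}
W_N=W_N'+W_N'',\qquad\|W_N'\|_{op}\le K,\qquad\limsup\IE\|W_N''\|_2^2\le\delta^2 .
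\end{equation}
Splitting the spectrum at $\pm K$ shows that $Z_N$ is tame. Tameness is preserved by bounded linear combinations. It also passes to corners whose relative size is bounded below.

A tame sequence of expected rank $o(N)$ satisfies $\IE\|W_N\|_2^2\to0$. Indeed, multiplying \eqref{eq:tame} by the projection onto the range of $W_N$ gives
\[
\|W_N\|_2\le K(\rank W_N/N)^{1/2}+\|W_N''\|_2 .
\]

\begin{lemma}\label{lem:consistent}
Fix $M$. For $N\le N'\le MN$ put $\lambda=N'/N$ and $r=a_{N'}/a_N$, and let $Z_{N'|N}$ be the $N\times N$ corner of $Z_{N'}$. Then, as $N\to\infty$ and uniformly in $N'$,
\begin{gather}
\IE\|rZ_{N'|N}-Z_N\|_2^2\to0,\label{eq:cons}\\
r^2=1+(\lambda-1)q_N+o(1),\qquad q_{N'}=\frac{\lambda q_N}{1+(\lambda-1)q_N}+o(1).\label{eq:flow}
\end{gather}
\end{lemma}

\begin{proof}
It suffices to treat an arbitrary sequence $N'=N'(N)$. The $N\times N$ corner of $rY_{N'}$ is $Y_N+\beta$, where $\beta=(b_N-b_{N'})/a_N$. Hence
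\[
W_N=\frac{rZ_{N'|N}-Z_N-\beta}{1+r+|\beta|}
\]
is tame and has expected rank $o(N)$. Thus $\IE\|W_N\|_2^2\to0$. Taking the expected normalised trace shows that $\beta=o(1+r)$. Consequently $\IE\|rZ_{N'|N}-Z_N\|_2^2=o((1+r)^2)$. On the other hand,
\[
\IE\|Z_{N'|N}\|_2^2=1-q_{N'}+\frac{q_{N'}}\lambda+o(1)\ge\frac1M+o(1).
\]
So $r$ is bounded, and \eqref{eq:cons} follows. We apply it separately to the diagonal and the off-diagonal parts and get
\[
r^2(1-q_{N'})=1-q_N+o(1),\qquad r^2q_{N'}=\lambda q_N+o(1).
\]
Solving these two equations gives \eqref{eq:flow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part I]
\emph{Step 1: the dichotomy.} Suppose that $\limsup q_N>0$, and fix $0<\delta<\min(\frac12,\limsup q_N)$. The function $2q/(1+q)$ is increasing and exceeds $q$ by at least some $2c>0$ on $[\delta,1-\delta]$. By \eqref{eq:flow}, for large $N$,
\[
q_N\ge\delta\quad\text{implies}\quad q_{2N}\ge\min(q_N+c,\,1-\delta).
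\]
Hence there is $N_0$ with $q_{2^jN_0}\ge1-\delta$ for all large $j$. Formula \eqref{eq:flow} with $1\le\lambda\le2$ covers the intermediate sizes and gives $\liminf q_N\ge1-\delta$. As $\delta$ is arbitrary, either $q_N\to0$ or $q_N\to1$.

If $q_N\to0$, then $a_N$ is slowly varying by \eqref{eq:flow}. Moreover
\[
\IE\Psi(Y_N-\diag Z_N)\le \frac1N\IE\rank(Y_N-Z_N)+q_N\to0 .
\]
This is case 1. From now on let $q_N\to1$. By \eqref{eq:flow} the scale is then regularly varying with index $1/2$.

\emph{Step 2: the entries are small.} We claim that for every $\eps>0$
\begin{equation}\label{eq:ell}
\ell_N(\eps):=N\,\IE\big(Z_N(1,2)^2\,1_{|Z_N(1,2)|>\eps}\big)\to0 .
\end{equation}
Fix $\delta>0$, and let $Z_N=W_N'+W_N''$ be the spectral splitting \eqref{eq:tame} with constant $K$. Choose $M$ with $K/\sqrt M<\eps/2$ and put $k=\lceil N/M\rceil$. Then $r=a_N/a_k\to\sqrt M$. Write
\[
Z_N(1,2)=\frac{W_k'(1,2)}r+e_N .
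\]
By \eqref{eq:cons} and exchangeability, $\limsup N\,\IE e_N^2\le\delta^2$. Entries are bounded by the operator norm, so the first summand has modulus at most $\eps/2$ for large $N$. Therefore $|Z_N(1,2)|>\eps$ implies $|Z_N(1,2)|\le2|e_N|$. This gives $\limsup\ell_N(\eps)\le4\delta^2$ and proves \eqref{eq:ell}.

\emph{Step 3: sampling.} Put $Z_N^\circ=Z_N-\diag Z_N$. This sequence is tame because $\IE\|\diag Z_N\|_2^2\to0$. For fixed $M$ let $k=\lceil N/M\rceil$ and $p=k/N$. By \eqref{eq:ell} and Lemma~\ref{lem:consistent},
\begin{equation}\label{eq:slow}
\ell_N(p)\to0,\qquad\IE\big\|p^{-1/2}Z^\circ_{N|k}-Z_k\big\|_2^2\to0,\qquad k\to\infty .
\end{equation}
Now let $M=M_N\to\infty$ so slowly that \eqref{eq:slow} remains true, and set $A=p^{-1/2}Z_N^\circ$.

For this random matrix $v=\|Z_N^\circ\|_2^2\to1$ in probability. Moreover
\[
\IE\int_{|t|>\eps}t^2\,d\Lambda\le\ell_N(\eps\sqrt p)+\IE\int_{|t|>\eps/\sqrt p}t^2\,d\nu_{Z_N^\circ}.
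\]
The first term tends to $0$ by \eqref{eq:slow}. The second does so by tameness and \eqref{eq:HW}. Let $I$ be independent of $X$. Then $A_I$ has the law of $p^{-1/2}Z^\circ_{N|k}$, so \eqref{eq:slow} gives $\IE\dist(\nu_{A_I},\mu)\to0$.

Pass to a subsequence along which, almost surely, $v\to1$, condition \eqref{eq:L} holds, and $\IE(\dist(\nu_{A_I},\mu)\mid X)\to0$. Fix such a realisation of $X$. Theorem~\ref{thm:lindeberg}\,a) yields
\begin{equation}\label{eq:profile}
\sigma_{S_N}\Rightarrow\mu,\qquad S_N=Z_N^\circ\circ Z_N^\circ .
\end{equation}
The variances $v$ of $\sigma_{S_N}$ converge to the variance of $\mu$. So $t^2$ is uniformly integrable for these measures. By Jensen's inequality,
\[
\frac1N\sum_i(D_i-K)_+\le\int(t^2-K)_+\,d\sigma_{S_N}.
\]
Thus \eqref{eq:UI} holds, and $\mu$ is of Wigner type by Lemma~\ref{lem:stable}\,a). The class of these laws is invariant under scaling, so we may undo the affine change.
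\end{proof}

\begin{proof}[Proof of Part II]
Put $N'=2N-1$, $I=\{1,\dots,N\}$ and $J=\{1,N+1,\dots,N'\}$. Let $Z^I=Z_N$, and construct $Z^J$ from $X_J$ in the same way. The two matrices are independent and have the same law. By exchangeability, \eqref{eq:cons} holds for both index sets and for each row separately. Thus, with $r=a_{N'}/a_N$,
\begin{equation}\label{eq:row}
\IE\sum_{j\in L}\big(Z^L(1,j)-rZ_{N'}(1,j)\big)^2\to0\qquad\text{for }L=I,J .
\end{equation}
In particular $\IE(Z^I(1,1)-Z^J(1,1))^2\to0$. By independence the variance of $Z_N(1,1)$ tends to $0$. So does its mean, and hence $q_N\to1$.

Next consider $D^L=\sum_{j\in L\setminus\{1\}}Z^L(1,j)^2$, and put $y_j=Z_{N'}(1,j)^2$. By \eqref{eq:row}, the difference $D^I-D^J$ is within $o(1)$ in $L^1$ of $r^2\sum_{j=2}^N(y_j-y_{j+N-1})$. Exchanging $j$ with $j+N-1$ preserves the law, so we may attach independent signs to the terms of this sum. Its expected modulus is then at most
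\[
\IE\Big(\sum_{j=2}^{N'}y_j^2\Big)^{1/2}\le\eps\sqrt{q_{N'}}+\ell_{N'}(\eps)
\]
for every $\eps>0$. By \eqref{eq:ell}, $\IE|D^I-D^J|\to0$. Independence and Jensen's inequality give $\IE|D^I-q_N|\to0$.

The row sums of $S_N$ therefore satisfy $\IE\frac1N\sum_i|D_i-1|\to0$. We may include this convergence in the choice of the subsequence in Step 3. Then \eqref{eq:profile} and Lemma~\ref{lem:stable} show that $\mu=\sigma$.
\end{proof}

\subsection{Every law of Wigner type occurs}

A profile need not have a density with respect to $P\otimes P$, so it cannot always be used directly as a conditional variance. Instead we superpose finer and finer approximations, carried by rarer and larger entries.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part III]
Let $\mu=\int\rho_x\,P(dx)$ be as in Definition~\ref{def:wigner}. Put $Q=P(dx)s(x,dy)$ and $v=Q(T\times T)$. Choose successively finer finite partitions of $T$ that generate its $\sigma$-algebra, and let $E_l$ be the conditional expectation with respect to the $l$-th one. For cells $C,C'$ of that partition with positive measure define
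\[
s_l(x,y)=\frac{Q(C\times C')}{P(C)P(C')},\qquad x\in C,\ y\in C',
\]
and put $s_l=0$ otherwise. Then $s_l\le K_l$ for some increasing sequence $K_l\ge1$. The integral operator with kernel $s_l$ is $E_l\cS E_l$. For bounded $g$, martingale convergence and dominated convergence give
\begin{equation}\label{eq:strong}
E_l\cS E_lg\to\cS g\qquad\text{in }L^1(P).
\end{equation}

Choose integers $N_1=1$ and $N_{l+1}\ge2^lK_lN_l$, and put $\pi_l=2^{-l}/N_l$. Let the $U_i$ be i.i.d.\ with law $P$. Independently give each pair $\{i,j\}$ a uniform sign and a \emph{level}. The level is $l\ge1$ with probability $\pi_l$, and $0$ with the remaining probability. For a pair of level $l\ge1$ set
\[
X(i,j)=\pm\big(s_l(U_i,U_j)/\pi_l\big)^{1/2}.
\]
All other entries, including the diagonal, are zero. This array is exchangeable and ergodic.

For $N_{l+1}\le N<N_{l+2}$ put $a_N=\sqrt{lN}$. This scale is regularly varying with index $1/2$. The expected number of entries of $X_N$ of level at least $l+2$ is at most $2^{-l}N$, so they form a perturbation of rank $o(N)$. The entries of level $l+1$ contribute at most $v/l$ to the expected squared norm $\|\cdot\|_2^2$ after division by $a_N$. By \eqref{eq:pert} both groups may be discarded.

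The remaining entries of $X_N/a_N$ are bounded by $l^{-1/2}$, since $K_j/\pi_j\le N_{j+1}\le N$ for $j\le l$. Given the $U_i$ they are independent and centred, with variances
\[
S_N(i,j)=\frac1{lN}\sum_{h=1}^l s_h(U_i,U_j),\qquad i\ne j .
\]
Let $g$ be bounded. The expected conditional variance of $\sum_jS_N(1,j)g(U_j)$ given $U_1$ is at most $\|g\|_\infty^2K_lv/N\le2^{-l}v\|g\|_\infty^2$. Together with \eqref{eq:strong} this gives
\[
\IE\,\frac1N\sum_i\Big|\sum_jS_N(i,j)g(U_j)-\cS g(U_i)\Big|\to0 .
\]
We use this for $g=1$ and for $g(x)=m_x(z)$, with $z$ in a countable dense set. Every subsequence has a further subsequence along which all these averages tend to $0$ almost surely. By the law of large numbers the hypotheses of Lemma~\ref{lem:stable}\,b) then hold with $\rho_i'=\rho_{U_i}$. Hence $\sigma_{S_N}\Rightarrow\mu$ along this subsequence.

Lemma~\ref{lem:pert}\,b), applied conditionally on the $U_i$, now gives $\IE\nu_{X_N/a_N}\Rightarrow\mu$. By \eqref{eq:conc} the convergence is almost sure.
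\end{proof}

\section{Other scales force heavy tails}\label{sec:tails}

The two parts of $\Lambda$ suggest two ways of leaving the Wigner class: through large entries and through large eigenvalues. The examples below show that the first produces the scales above $\sqrt N$ and the second those below. In this section regular variation of the scale is an assumption. We put
\[
\psi(t)=\int\min(1,x^2/t^2)\,d\mu(x).
\]

\begin{theorem}\label{thm:tails}
Let $H\ne1/2$ be real and put $\alpha=1/\max(H,1-H)$, so that $0<\alpha<2$.

a) Let an ergodic exchangeable array have the limit law $\mu$ with a scale that is regularly varying with index $H$. If $H=0$, assume also that the $Y_N$ are not asymptotically diagonal. Then there is $c>0$ with $\psi(t)\ge ct^{-\alpha}$ for all $t\ge1$. In particular,
\[
\limsup_{t\to\infty}t^\alpha\mu(\{|x|>t\})>0\qquad\text{and}\qquad\int|x|^\alpha\,d\mu=\infty .
\]

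b) For $H\ne0$ there is a homogeneous array with scale $N^H$ whose limit law satisfies $\mu(\{|x|>t\})=O(t^{-\alpha})$.
\end{theorem}

\begin{proof}
a) \emph{The case $H>1/2$.} By \eqref{eq:Psi}, the unnormalised quantity $N\Psi$ does not increase when we pass to a submatrix. It is also subadditive when a matrix is cut into blocks.

Fix an integer $M\ge2$ and cut $(X_{MN}-b_{2N})/a_{MN}$ into $M^2$ blocks of size $N$. Each block lies in a principal submatrix with the law of $(a_{2N}/a_{MN})Y_{2N}$. The whole matrix is $Y_{MN}+\beta_N$ for some number $\beta_N$. Therefore
\[
\IE\Psi(Y_{MN}+\beta_N)\le2M\,\IE\Psi\Big(\frac{a_{2N}}{a_{MN}}Y_{2N}\Big)\longrightarrow2M\psi\big((M/2)^H\big).
\]
The lower limit of the left side is at least $c_0=\inf_\beta\int\min(1,(x+\beta)^2)\,d\mu$. This number is positive because $\mu$ is not a point mass. So $\psi((M/2)^H)\ge c_0/(2M)$ for all $M\ge2$. As $\psi$ is non-increasing, $\psi(t)\ge ct^{-1/H}$.

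\emph{The case $H<1/2$.} We first check that $c_1=\limsup\Delta_N$ is positive. For $H=0$ this is assumed. In general, suppose that $\IE\Psi(Y_{2N}-V_N)\to0$ for diagonal matrices $V_N$. Let $I$ be an independent uniform $N$-element subset of $\{1,\dots,2N\}$. Since $\IE\nu_{(V_N)_I}=\IE\nu_{V_N}$, we obtain $\IE\nu_{(Y_{2N})_I}\Rightarrow\mu$. But $(Y_{2N})_I$ has the law of $(X_N-b_{2N})/a_{2N}$. The convergence of types theorem gives $a_{2N}/a_N\to1$, that is, $H=0$.

Now fix $M\in\IN$, and put $r=a_{MN}/a_N$ and $t=M/r$. Split $Y_{MN}=R+W$, where $R$ is the spectral part outside $[-t,t]$. Up to a scalar shift, $Y_N$ is the corner of $rR+rW$. By exchangeability the off-diagonal part of the corner of $W$ has expected squared norm at most $\IE\|W\|_2^2/M$. Hence
\[
\Delta_N\le\frac{\IE\rank R}N+\frac{r^2}M\,\IE\|W\|_2^2=M\,\IE\Psi(Y_{MN}/t)\longrightarrow M\psi(M^{1-H}).
\]
So $\psi(M^{1-H})\ge c_1/M$ for all $M$, and therefore $\psi(t)\ge ct^{-1/(1-H)}$ for all $t\ge1$.

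In both cases $\psi(t)=2t^{-2}\int_0^tu\,\mu(\{|x|>u\})\,du$ and $\alpha<2$. So the tail of $\mu$ is not $o(t^{-\alpha})$, and its moment of order $\alpha$ is infinite.

b) For $H>1/2$ take a zero diagonal and i.i.d.\ symmetric entries with $\IP(|X(1,2)|>t)=t^{-\alpha}$ for $t\ge1$. Ben Arous and Guionnet \cite{BAG} proved that $\IE\nu_{X_N/N^{1/\alpha}}$ converges to a law whose density at infinity is asymptotic to a positive multiple of $|x|^{-\alpha-1}$. Their i.i.d.\ diagonal may be deleted by \eqref{eq:pert}.

For $H<1/2$ we use a variant of the invariant ensembles of Olshanski and Vershik \cite{OV}. With independent uniform signs $\xi_l(i)$ and $\zeta_l(i)$ put
\[
X(i,j)=\sum_{l\ge1}l^{H-1}\big(\xi_l(i)\xi_l(j)-\zeta_l(i)\zeta_l(j)\big).
\]
The series converges almost surely, and it vanishes on the diagonal. For any $i_0$, the array is unchanged if we replace $\xi_l(i)$ by $\xi_l(i)\xi_l(i_0)$, and likewise for $\zeta$. The new signs are independent for $i\ne i_0$ and equal $1$ at $i_0$. So the array is homogeneous. We have
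\[
\frac{X_N}{N^H}=\frac1N\sum_{l\ge1}(l/N)^{H-1}\big(\xi_l\xi_l^T-\zeta_l\zeta_l^T\big).
\]
For fixed $u>0$ the terms with $l\le uN$ have rank at most $2uN$. The sum of the other terms has $\limsup\IE\|\cdot\|_2^2\le Cu^{2H-1}$. Hence the expected measures are tight, and every limit point $\mu$ satisfies
\[
\mu(\{|x|>t\})\le2u+Cu^{2H-1}t^{-2}.
\]
The choice $u=t^{-\alpha}$ gives the required tail bound.

For the terms with $\eps N<l\le N/\eps$ we use the Marchenko--Pastur theorem in the form of \cite{SB}. It states the following for independent sign vectors $x_l$ and bounded real $\tau_l$. If $\frac1N\sum_l\delta_{\tau_l}$ converges weakly to a finite measure $\Theta$, then the eigenvalue distribution of $\frac1N\sum_l\tau_lx_lx_l^T$ converges, and the limit satisfies $-1/m=z-\int\tau(1+\tau m)^{-1}d\Theta(\tau)$.

Call our limit $\mu_\eps$. By \eqref{eq:pert} and the two bounds above, $\mu_\eps\Rightarrow\mu$ as $\eps\to0$ for every limit point $\mu$. So the limit point is unique. The measure $\mu_\eps$ is symmetric, and its Stieltjes transform at $z=i$ has the form $iy_\eps$ with
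\[
\frac1{y_\eps}=1+\int_\eps^{1/\eps}\frac{2u^{2H-2}y_\eps}{1+u^{2H-2}y_\eps^2}\,du .
\]
Thus $y_\eps$ does not tend to $1$. The symmetric law $\mu$ is therefore not $\delta_0$, and so it is not a point mass.
\end{proof}

The limits in the last example are the symmetric free stable laws \cite{BP}. They and the laws of \cite{BAG} attain the same optimal tail exponent $\alpha$, at the scales $N^{1-1/\alpha}$ and $N^{1/\alpha}$ respectively.

\appendix
\section{Moment method for random principal submatrices}

We prove Lemma~\ref{lem:moment}. The entries of $B$ are deterministic, so a walk that uses an edge only once does not drop out. We capture its cancellations by writing its weight as a product of operators, an idea that we take from Mingo and Speicher \cite{MS}. The three parameters of the lemma also govern the norm of a random principal submatrix \cite{Tr}.

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
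Let $\chi_i$ be the indicator of $i\in I'$. Its cumulants are polynomials in $p$ of the form $c_r=p(1+O_r(p))$. With $i_m=i_0$ we have
\[
\int t^m\,d\bar\nu_B=\frac1{pn}\sum_{i_0,\dots,i_{m-1}}\IE(\chi_{i_0}\cdots\chi_{i_{m-1}})\prod_{s=1}^mB(i_{s-1},i_s).
\]
Expand the expectation in joint cumulants. Mixed cumulants of independent variables vanish. A partition $\pi$ of $\mathbb Z/m\mathbb Z$ defines a closed walk $\gamma_0,\dots,\gamma_m=\gamma_0$ on its set $V$ of blocks, where $\gamma_s$ is the block containing $s$. We obtain
\[
\int t^m\,d\bar\nu_B=\sum_\pi\big(1+O_m(p)\big)\,w(\pi),
\]
where
\[
w(\pi)=\frac{p^{|V|-1}}n\sum_{i\colon V\to\{1,\dots,n\}}\ \prod_{s=1}^mB(i_{\gamma_{s-1}},i_{\gamma_s}).
\]
The maps $i$ need not be injective. Walks with a loop have weight zero because the diagonal of $B$ vanishes, and we discard them.

\emph{Step 1: removing leaves.} A \emph{leaf} is a vertex that the closed walk visits only once and whose predecessor and successor coincide. Summing over its index, together with one factor $p$, shortens the walk by two steps. It leaves behind a function of the neighbouring index, bounded by $K^2$ times the bound of any function already attached to the leaf. We repeat this as long as possible.

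The walks that shrink to a point are the contours of plane rooted trees. Their weights are at most $K^m$. By \eqref{eq:trees} they add up to the $m$-th moment of $\sigma_{pB\circ B}$. It remains to show that $|w(\pi)|\le\eps K^{m-1}$ for all other walks.

Such a walk reduces to a walk $\gamma_0,\dots,\gamma_h=\gamma_0$ with $h\ge3$ steps and without loops or leaves. We denote its vertex set again by $V$. The bounds of the functions attached to its vertices have product at most $K^{m-h}$. We are free to choose its starting point.

\emph{Step 2: a product of operators.} Let $L_s$ be the set of vertices that occur both in $\gamma_0,\dots,\gamma_s$ and in $\gamma_s,\dots,\gamma_h$. Then $\gamma_s\in L_s$ and $L_0=L_h=\{\gamma_0\}$. We say that step $s$ \emph{opens} $\gamma_s$ if $\gamma_s\notin L_{s-1}$, and that it \emph{closes} $\gamma_{s-1}$ if $\gamma_{s-1}\notin L_s$. These are the only possible differences between $L_{s-1}$ and $L_s$. Each vertex other than $\gamma_0$ is opened once and closed once.

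Define
\[
T_s\colon\ell^2\big(\{1,\dots,n\}^{L_{s-1}}\big)\to\ell^2\big(\{1,\dots,n\}^{L_s}\big)
\]
as follows. Multiply by $B(i_{\gamma_{s-1}},i_{\gamma_s})$. If the step opens a vertex, multiply by $\sqrt p$. If it closes a vertex, multiply by $\sqrt p$ and sum over $i_{\gamma_{s-1}}$. Then
\[
w(\pi)=\frac1n\langle\mathbf 1,T_h\cdots T_1\mathbf 1\rangle ,
\]
where each attached function is inserted as a multiplication operator at one visit of its vertex. There are four kinds of steps.
\begin{itemize}
\item[A.] The step opens but does not close. Summing squares over the new index gives $\|T_s\|_{op}^2\le\max_i p\sum_jB(i,j)^2\le K^2$.
\item[B.] The step closes but does not open. Then $T_s$ is the adjoint of an operator as in A, so $\|T_s\|_{op}\le K$.
\item[C.] The step does neither. Then $T_s$ is multiplication by entries of $B$, so $\|T_s\|_{op}\le\eps$.
\item[D.] The step does both. Then $T_s$ is the tensor product of $pB$ with an identity, so $\|T_s\|_{op}\le\eps$.
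\end{itemize}
The vector $\mathbf 1$ has squared norm $n$, and $\eps\le K$. Hence a single step of kind C or D gives $|w(\pi)|\le\eps K^{m-1}$.

\emph{Step 3: choosing the starting point.} If all steps are of kind A or B, then $h=2(|V|-1)$. So for $h\ne2(|V|-1)$ any starting point will do.

If $h=2(|V|-1)$, then some vertex $y$ is visited only once. It is not a leaf and there are no loops, so its predecessor $x$, its successor $z$ and $y$ itself are distinct. Start the walk at the visit to $z$ that follows $y$. The walk then ends with $x,y,z$. The step from $x$ to $y$ closes $x$ and opens $y$, and is therefore of kind D.
\end{proof}

\end{document}
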